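# Optimal Flipping Attacks on Finite Training Sets: A Cube-Root Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest way to make a classifier look perfectly fair on a distribution is known in closed form, and it flips only sensitive attributes. On a training set of $m$ records, flips come in whole numbers. We determine the order of the extra cost. First, for equal opportunity and almost every distribution, it is $(m/\log m)^{1/3}$ with two groups and $m^{1/3}$ with more. Second, in general it depends on how well the true positive rate is approximated by rationals, and every exponent between $1/3$ and $1/2$ occurs. Third, we give a linear-time attack that attains these bounds. It has to flip labels: with two groups, flipping sensitive attributes alone fails at every budget with limiting probability $6/\pi^2$.

## 1 Introduction

A fair learner checks its constraint on the training set, so whoever can edit that set decides which models count as fair. Jo, Sohn and Lee [1] measured how much editing is needed. For a binary sensitive attribute, they gave a formula $C(h,\mathcal D)$ for the least probability mass that must be flipped so that a model $h$ satisfies equal opportunity exactly. Their optimal attack flips only sensitive attributes. When $h$ is the unique risk minimizer, it forces the fair learner to return $h$.

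That theorem concerns distributions. On a training set $D$ of $m$ records, Algorithm 1 of [1] flips $\lfloor mC(h,D)\rfloor$ attributes and leaves a fairness gap of $O(1/m)$. A learner that demands perfect fairness will in general still reject $h$. We ask how many more flips close this last gap. Each flip moves the gap by about $1/m$, so one might expect a bounded number.

In this work we show that the number grows like a power of $m$. With two groups, perfect fairness says that a $2\times2$ table of counts has determinant zero. The attacker must therefore reach a singular integer matrix, and such matrices are sparse. The table lists the resulting excess over the fractional optimum. Apart from the third row, the entries hold for almost every value of the relevant rates and group shares.

| Setting | Extra flips | Result |
|---|---|---|
| Equal opportunity, two groups | order $(m/\log m)^{1/3}$ | Thm. 1 |
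| Equal opportunity, three or more groups | order $m^{1/3}$ | Thm. 1 |
| Equal opportunity, two groups, rational rate and share | order $m^{1/2}$ | Thm. 2 |
| Equal opportunity, attribute flips only | order $m$, or no attack exists | Prop. 1 |
| Demographic parity | $m^{1-o(1)}$, or no attack exists | App. A |
| Equalized odds, two groups, accurate target | $m^{1/2+o(1)}$ for most $m$ | App. B |

For equal opportunity, then, the formula of [1] is correct to first order on finite samples, but attaining it takes a different kind of attack. For demographic parity, which has the same formula on distributions, a finite sample may admit no attack at all.

## 2 Related Work

### 2.1 Data Poisoning Attacks on Fair Classifiers

Equal opportunity and equalized odds were introduced in [2]. Chang et al. [3] showed that fairness constraints can make learning less robust to poisoning. The accuracy and fairness that a learner can retain under corruption are bounded in [4–6]. Sosnin et al. [7] certify poisoning attacks on individual instances by mixed-integer programming.

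The closest work is [1]. Its Lemmas 1 and 2 give the fractional optimum for two groups, and its Proposition 2 gives the $O(1/m)$ guarantee above. We know of no earlier estimate of the difference between the integer and fractional optima.

### 2.2 Integer Points on Determinant Surfaces

The number of singular $2\times2$ integer matrices of norm at most $m$ has order $m^2\log m$ [8]. This count does not tell us how they are spaced, and many of them cluster on a few rational planes. For matrices of size $m$ with a prescribed determinant of order $m^2$, the covering radius is known to lie between $m^{1/2}$ and $m^{2/3+o(1)}$. See Sardari [9], who also describes the earlier work of Tijdeman and Harman.

For two groups, our proofs find the typical distance from a point of the determinant-zero cone to its integer points, including the logarithmic factor. They do so inside a prescribed window of width $\sqrt m$, which is all that sampling noise explores.

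We borrow several ideas. Lem. 4 uses the principle that rational points of small height repel integer points, which goes back to Wright (see [9, Sec. 2]). The distance from a uniformly random real number to the Farey fractions is studied in [10, 11], and Lem. 5 is an elementary estimate of that kind for shrinking intervals. Lem. 6 uses the second-moment method of metric Diophantine approximation. The limit law in Prop. 1 is a variant of results on visible points of random walks [12].

## 3 Problem Formulation

### 3.1 Data distribution

The training set $D=\{(x_i,y_i,z_i)\}_{i=1}^m$ is drawn independently from a distribution $\mathcal D$. Labels lie in $\{0,1\}$ and groups in $\{0,\dots,d-1\}$, where $d\ge2$. The target $h:\mathcal X\to\{0,1\}$ is fixed. We assume that each of the $4d$ cells $\{h(X)=a,Y=y,Z=z\}$ has positive probability. Put
$$\beta=\Pr(Y=1),\qquad \tau=\Pr(h(X)=1\mid Y=1),$$
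and assume $\tau\neq1/2$.

The positive records split into true positives and false negatives. Call the more probable of these two classes *major* and the other *minor*. Let $\sigma=(\sigma_0,\dots,\sigma_{d-1})$ be the law of $Z$ in the major class. Let $u,v\in\mathbb Z^d$ count the minor and major records of $D$ by group. We call $(u,v)$ the *table* of $D$. Write $U,V$ for the coordinate sums, $N=U+V$, $\hat\sigma=v/V$, and $\hat\tau$ for the empirical true positive rate.

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. The *irrationality exponent* of $x$ is
$$\omega(x)=\sup\{\omega:\ \langle qx\rangle<q^{1-\omega}\text{ for infinitely many integers }q\ge1\}.$$
With this convention, rationals have $\omega=\infty$. Almost every real number has $\omega=2$, as does every irrational algebraic number by Roth's theorem. Every value in $[2,\infty]$ occurs. See [13] for these facts.

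We write $|\cdot|$ for the maximum norm, $A\ll B$ for $A=O(B)$, and $A\asymp B$ for bounds in both directions. Implied constants may depend on $\mathcal D$, $h$ and the fixed parameters $T,g,\varepsilon$ below, but not on $m$ or $\lambda$. Throughout, $m$ is sufficiently large.

For random variables, $G_m=O_P(k_m)$ means that $\limsup_m\Pr(G_m>\lambda k_m)\to0$ as $\lambda\to\infty$. Likewise, $G_m=\Omega_P(k_m)$ means that $\limsup_m\Pr(G_m<\lambda k_m)\to0$ as $\lambda\to0$. We write $\Theta_P$ when both hold.

### 3.2 Learning a model with fairness constraints

A model is *perfectly fair* on a training set if every group has a positive record and all groups have the same empirical true positive rate. In that case the table of $h$ has the form
$$(u',v')=(U'\sigma',V'\sigma')\tag{1}$$
for a probability vector $\sigma'$ with positive entries. We call any nonzero, nonnegative real table of this form *fair*.

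**Learner:** Fair empirical risk minimization (FERM) returns the models of least empirical $0/1$ risk among the perfectly fair models in a class $\mathcal H$.

### 3.3 Flipping attacks

A flipping attack keeps every $x_i$ and changes $(y_i,z_i)$ in some records. Its cost is the number of changed records. It is a *pure $Z$-flipping attack* if no label changes.

**Attacker:** The attacker seeks the least cost $F^\star(h,D)$ of making $h$ perfectly fair.

**Definition 1.** The *integrality gap* is
$$G_m=F^\star(h,D)-\alpha,\qquad\text{where }\alpha=\tfrac12\|u-U\hat\sigma\|_1 .$$

Lem. 1 shows that $\alpha$ is the optimal cost when records may be flipped fractionally. For $d=2$ and $V>U$ it equals $|u_0v_1-u_1v_0|/V$, which is $mC(h,D)$ in the notation of [1].

**Example 1.** Suppose the true positives are $v=(7,4)$ and the false negatives are $u=(0,4)$, and there is at least one false positive. Then $\alpha=28/11$, so Algorithm 1 of [1] flips two records.

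Even three flips do not give perfect fairness. Spending $j\le2$ of them on $u$ leaves
$$\frac{u_0'}{u_1'}\le\frac j{4-j}<\frac{4+j}{7-j}\le\frac{v_0'}{v_1'},$$
and spending all three on $u$ cannot make it a multiple of $(7,4)$. Four flips reach $u'=(2,1)$ and $v'=(8,4)$, so $F^\star=4$.

## 4 Main Results

Set
$$k_m=\begin{cases}(m/\log m)^{1/3}&\text{if }d=2,\\ m^{1/3}&\text{if }d\ge3.\end{cases}$$

**Theorem 1.** *We always have $G_m=\Omega_P(k_m)$ and $G_m=O_P(\sqrt m)$. If $\omega(\tau)<3$, then*
$$G_m=\Theta_P(k_m).$$
*In particular, this holds for almost every $\tau$ and for every irrational algebraic $\tau$.*

*Proof.* Sec. 4.1 reduces $G_m$ to a distance and gives the bound $O_P(\sqrt m)$. Sec. 4.2 proves the lower bound, and Sec. 4.3 proves the matching upper bound. ∎

The next theorem shows that the number $3$ cannot be increased.

**Theorem 2.** *Let $d=2$ and let $\sigma_0$ be rational. Then*
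$$\inf\{g:\ G_m=O_P(m^g)\}=\max\Big\{\frac13,\ \frac12-\frac1{2\omega(\tau)}\Big\}.$$
*If $\tau$ is also rational, then $G_m=\Theta_P(\sqrt m)$.*

*Proof.* Combine Thm. 1 with the consequences of Lem. 4 in Sec. 4.2 and of Lem. 5 in Sec. 4.3. ∎

The same bounds hold for a complete attack on FERM. This gives a finite-sample counterpart of Corollary 1 of [1].

**Corollary 1.** *Let $h$ be the unique true risk minimizer in a finite class $\mathcal H$. Then Thms. 1 and 2 remain true when $F^\star$ is replaced by the least cost of making $h$ the only output of FERM.*

*Proof.* Any such attack makes $h$ perfectly fair, so the lower bounds carry over. With probability tending to one, $h$ is the unique empirical risk minimizer. Prop. 2 in Sec. 5 then gives the upper bounds. ∎

### 4.1 Reduction of $G_m$ to a distance

Call $D$ *regular* if each cell frequency is within a sufficiently small constant of its probability. This event has probability tending to one. On it, $V-U\gg m$ and every cell has $\gg m$ records.

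Let $\rho(\xi)=\max\{\sum_z\xi_z^+,\sum_z\xi_z^-\}$. This is a norm on $\mathbb R^d$, and it equals $\frac12\|\xi\|_1$ when the entries of $\xi$ sum to zero. Changing one record moves one of $u,v$ by a vector of norm at most $1$. Reaching a table $(u',v')$ therefore takes at least
$$\operatorname{cost}(u',v')=\rho(u'-u)+\rho(v'-v)$$
flips. This cost is attained as follows. Within each vector, match decreases with increases by flipping attributes. Make the remaining $|U'-U|+|V'-V|$ changes by flipping labels, resetting the attribute where needed. On a regular sample there are enough negative records for this whenever $|U'-U|+|V'-V|=o(m)$.

We describe a fair table (1) with true positive rate $\tau'$ in two ways:

- its *point* is $w'=(m\tau',\,u'+v')\in\mathbb R^{1+d}$;
- its *dual point* is $(m\sigma'_0,\dots,m\sigma'_{d-2},U',V')$.

After division by $m$, the map between these is a fixed diffeomorphism near $w_0=(\tau,\beta\sigma)$. It therefore changes distances and volumes by bounded factors.

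If $\tau'=a/b$ in lowest terms, the table is integral exactly when $u'+v'\in b\mathbb Z^d$. So near $mw_0$, the points of integer fair tables are exactly the points of
$$\mathcal L=\{(ma/b,\ bc):\ a,b\in\mathbb Z,\ b\ge1,\ c\in\mathbb Z^d\}.$$
Let $\Phi(w)$ be the distance from $w$ to $\mathcal L$. Let $\Phi^\circ(w)$ be the distance when only $b\le\lceil\sqrt m\rceil$ is allowed. Taking $b=\lceil\sqrt m\rceil$ gives
$$\Phi(w)\le\Phi^\circ(w)\le\sqrt m\qquad\text{for all }w.\tag{2}$$
Finally, let $\hat w=(m\hat\tau,N\hat\sigma)$. This is the point of the real table $(U\hat\sigma,v)$, whose cost is $\alpha$.

**Lemma 1.** *On a regular sample, every fair table has cost at least $\alpha$. If either side of*
$$\operatorname{cost}(u',v')-\alpha\ \asymp\ |w'-\hat w|$$
*is $O(\sqrt m)$, then this relation holds. Consequently $G_m\asymp\Phi(\hat w)$, and $G_m\ll\sqrt m$.*

*Proof.* If the entries of $\xi$ sum to zero and $s\in\mathbb R$, then
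$$\rho(\xi)+|s|\min_z\sigma'_z\ \le\ \rho(\xi+s\sigma')\ \le\ \rho(\xi)+|s|.$$
The right side is the triangle inequality. For the left side with $s\ge0$, sum over the nonempty set $\{z:\xi_z\ge0\}$. The case $s<0$ is symmetric.

Apply this to
$$u'-u=(U\sigma'-u)+(U'-U)\sigma',\qquad v'-v=V(\sigma'-\hat\sigma)+(V'-V)\sigma'.$$
Put $r=\rho(\sigma'-\hat\sigma)$ and $E=|U'-U|+|V'-V|$. Since $\rho(U\sigma'-u)$ is within $Ur$ of $\alpha$, we get
$$(V-U)\,r+E\min_z\sigma'_z\ \le\ \operatorname{cost}(u',v')-\alpha\ \le\ Nr+E.\tag{3}$$
This proves the first claim.

Under either hypothesis, $r\ll m^{-1/2}$ and hence $\min_z\sigma'_z\gg1$. Both ends of (3) are then comparable to $mr+E$. That quantity is comparable to the distance between the dual points, and hence to $|w'-\hat w|$.

For the last claim, apply the relation first to a point of $\mathcal L$ nearest to $\hat w$, using (2), and then to an optimal integer table. ∎

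We next replace the law of $\hat w$ by volume. For fixed $T\ge1$, let
$$W_T=mw_0+[-T\sqrt m,T\sqrt m]^{1+d},$$
and let $\operatorname{vol}_T(S)$ be the proportion of $W_T$ occupied by $S$.

**Lemma 2.** *There is a constant $c_1$, independent of $T$, such that for every $1$-Lipschitz function $\Psi$ and every real $k$,*
$$\Pr(\Psi(\hat w)\le k)\le c_1T^{-2}+O\big(\operatorname{vol}_{2T}\{\Psi\le k+1\}\big).$$

*Proof.* Near $mw_0$, the point $\hat w$ is a bi-Lipschitz function of $(U,v)\in\mathbb Z^{1+d}$. Chebyshev's inequality gives $\Pr(\hat w\notin W_T)\le c_1T^{-2}$.

The vector $(U,v,m-N)$ is multinomial with $d+2$ categories of positive probability. By Stirling's formula, each of its values has probability $O(m^{-(d+1)/2})$.

Place a unit cube around each possible value of $\hat w$ in $W_T\cap\{\Psi\le k\}$. These cubes have bounded overlap and lie in $W_{2T}\cap\{\Psi\le k+1\}$. So there are $O(m^{(d+1)/2}\operatorname{vol}_{2T}\{\Psi\le k+1\})$ of them. ∎

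We use Lem. 2 with $\Psi=\Phi$ for lower bounds and with $\Psi=-\Phi^\circ$ for upper bounds. Limits are taken first in $m$, then in $\lambda$, and last in $T$.

### 4.2 Lower bounds on $G_m$

Distinct fractions with denominators at most $B$ differ by at least $B^{-2}$. Hence
$$\text{an interval of length }\ell\text{ contains at most }1+\ell B^2\text{ such fractions.}\tag{4}$$

**Lemma 3.** *For $1\le k\le\sqrt m$,*
$$\operatorname{vol}_T\{\Phi\le k\}\ll \frac k{\sqrt m}+\Big(\frac k{k_m}\Big)^3 .$$

*Proof.* Only points $(ma/b,bc)\in W_{2T}$ matter, and we may take $a/b$ in lowest terms.

*Case 1: $b\le\sqrt m$.* The $k$-neighborhoods of the points with a given fraction $a/b$ occupy a proportion $\ll (k/\sqrt m)\min\{1,k/b\}^d$ of $W_T$. The fractions lie in an interval of length $O(m^{-1/2})$. Group them into $b\le k$ and $2^{j-1}k<b\le2^jk$ for $j\ge1$. By (4), the total proportion is
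$$\ll\frac k{\sqrt m}\sum_{0\le j\le\log_2m}\Big(1+\frac{4^jk^2}{\sqrt m}\Big)2^{-jd}\ \ll\ \frac k{\sqrt m}+\frac{k^3}m\sum_{0\le j\le\log_2m}2^{(2-d)j}.\tag{5}$$
The last sum is $O(\log m)$ for $d=2$ and $O(1)$ for $d\ge3$.

*Case 2: $b>\sqrt m$.* Since $\beta<1$, we have $b\sum_zc_z\le m$. So $\sigma'=c/\sum_zc_z$ has least common denominator $s<\sqrt m$, and $s$ divides both $U'$ and $V'$. Passing to dual points, the neighborhoods with a given $\sigma'$ occupy a proportion
$$\ll(k/\sqrt m)^{d-1}\min\{1,k/s\}^2 .$$
For $d=2$, summing over $\sigma'_0$ gives (5) again. For $d\ge3$, each $s$ allows only $O(1)$ vectors $\sigma'$ within $O(m^{-1/2})$ of $\sigma$. The total is then $\ll(k^2/m)\sum_s\min\{1,k/s\}^2\ll k^3/m$. ∎

For $k=\lambda k_m$ the bound is $O(\lambda^3)+o(1)$. Lems. 1 and 2 now give $G_m=\Omega_P(k_m)$.

A good rational approximation to $\tau$ creates larger holes in $\mathcal L$.

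**Lemma 4.** *Let $d=2$ and let $\sigma_0$ be rational. Suppose that integers $p$ and $q\ge1$ satisfy $|\tau-p/q|\le m^{-1/2}$. Then, uniformly in $q$ and in $0<\lambda\le1$,*
$$\operatorname{vol}_T\{\Phi\le\lambda\sqrt m/q\}\ll\sqrt\lambda .$$

*Proof.* Write $\sigma_0=p'/q'$ and define
$$\ell(n)=q'n_0-p'(n_0+n_1),\qquad J(mt,n)=(qt-p)\,\ell(n).$$
The function $J$ is integer valued on $\mathcal L$, because $J(ma/b,bc)=(qa-pb)\,\ell(c)$.

On $W_{2T}$ we have $|qt-p|\ll q/\sqrt m$. We also have $|\ell(n)|\ll\sqrt m$ there, since $\ell(\sigma)=0$. So $J$ is $O(q/\sqrt m)$-Lipschitz on $W_{2T}$. For $w\in W_T$, the inequality $\Phi(w)\le\lambda\sqrt m/q$ therefore forces $\langle J(w)\rangle\ll\lambda$.

All but a proportion $O(\sqrt\lambda)$ of the vectors $n$ satisfy $|\ell(n)|\ge\sqrt{\lambda m}$. For such an $n$, the function $J$ is affine in $t$ and sweeps an interval of length at least $\sqrt\lambda$. It is within $O(\lambda)$ of an integer for a proportion $O(\sqrt\lambda)$ of the values of $t$. ∎

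If $\tau$ is rational, one fraction $p/q$ works for every $m$, so $G_m=\Omega_P(\sqrt m)$.

In general, let $1<\omega'<\omega(\tau)$. Infinitely many $q$ admit a $p$ with $|\tau-p/q|<q^{-\omega'}$. Along the sample sizes $m=\lfloor q^{2\omega'}\rfloor$, Lems. 1, 2 and 4 give $G_m=\Omega_P(m^{1/2-1/(2\omega')})$. This proves the remaining lower bounds in Thm. 2.

### 4.3 Upper bounds on $G_m$

Let $I_T=[\tau-T/\sqrt m,\ \tau+T/\sqrt m]$.

**Lemma 5.** *Let $\frac12-\frac1{2\omega(\tau)}<g<\frac12$. There is an $\varepsilon\in(0,1/100)$ such that the following hold for each $T$ and all large $m$.*

*(i) If $x\in I_T$ and $1\le q\le m^{1/2-g+5\varepsilon}$, then $\langle qx\rangle>m^{-g+5\varepsilon}$.*

*(ii) Let $H\ge m^g$ and $r>0$. The proportion of $x\in I_T$ that are farther than $r$ from every fraction with denominator at most $H$ is $O\big(m^{-5\varepsilon}+1/(rH^2)\big)$.*

*Proof.* (i) The hypothesis implies that $\omega(\tau)$ is finite and $(\omega(\tau)-1)(\frac12-g)<g$. Choose $\omega'>\omega(\tau)$ and $\varepsilon$ with
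$$(\omega'-1)\big(\tfrac12-g+5\varepsilon\big)<g-5\varepsilon .$$
For $q$ in the stated range, $\langle q\tau\rangle\gg q^{1-\omega'}$ then exceeds $m^{-g+5\varepsilon}$ by a positive power of $m$. On the other hand, $|qx-q\tau|\le Tm^{-g+5\varepsilon}$.

(ii) By Dirichlet's theorem, each $x$ has a reduced fraction $a/b$ with $b\le H$ and $|bx-a|\le1/H$. Part (i) forces $b>m^{1/2-g+5\varepsilon}$, and so $a/b\in I_{2T}$. If $x$ is exceptional, then also $b<1/(rH)$.

Each such fraction accounts for an interval of length $2/(bH)$. Sum over dyadic $B$ between the two bounds on $b$ and use (4). The exceptional proportion is
$$\ll\sum_B\Big(1+\frac{B^2}{\sqrt m}\Big)\frac{\sqrt m}{BH}\ \ll\ m^{-5\varepsilon}+\frac1{rH^2}.\qquad∎$$

If $b\le k$, every real vector is within $k$ of $b\mathbb Z^d$. Taking $H=k$ and $r=k/m$ in (ii) therefore gives
$$\operatorname{vol}_T\{\Phi^\circ>k\}\ll m/k^3+o(1)\qquad\text{for }m^g\le k\le\sqrt m.\tag{6}$$
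With $g>1/3$ and $k=m^g$, this proves the upper bound in Thm. 2 when $\omega(\tau)<\infty$. The case $\omega(\tau)=\infty$ is covered by Lem. 1.

If $\omega(\tau)<3$, we may take $g=1/3$ and $k=\lambda m^{1/3}$. This completes Thm. 1 for $d\ge3$.

For $d=2$ we need denominators larger than $k$. Such a denominator $b$ serves only a proportion of order $(k/b)^2$ of the vectors. We show that, over a long range of scales, different denominators are almost pairwise independent.

**Lemma 6.** *Let $d=2$, $\omega(\tau)<3$ and $k=\lambda(m/\log m)^{1/3}$, with $\lambda\ge1$ fixed. Then*
$$\operatorname{vol}_T\{\Phi^\circ>k\}\ll\lambda^{-3}+o(1).$$

*Proof.* Take $\varepsilon$ from Lem. 5 with $g=1/3$. Put $H=m^{1/3+\varepsilon}$ and $r=k/(4m)$, so that $rH^2\to\infty$.

Call $x\in I_T$ *good* if each of $x-2r$ and $x+2r$ is within $r$ of a fraction with denominator at most $H$. By Lem. 5(ii) on $I_{2T}$, all but a proportion $o(1)$ of the $x$ are good. Fix a good $x$. Let $\mathcal F$ be the set of reduced fractions $a/b$ with
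$$|x-a/b|\le k/m,\qquad H\le b\le m^{1/3+2\varepsilon},$$
and put $S=\sum_{a/b\in\mathcal F}(k/b)^2$. All estimates below are uniform in $x$.

*Step 1: $S\gg\lambda^3$.* The two fractions that make $x$ good lie within $3r$ of $x$ and are at least $2r$ apart. The fractions with denominator at most $H$ cut the interval between them into gaps.

Let $a_1/b_1<a_2/b_2$ be the reduced ends of a gap. They are Farey neighbors, so $a_2b_1-a_1b_2=1$ and the gap has length $1/(b_1b_2)$. Coprime pairs $i,j\ge1$ give distinct reduced fractions $(ia_1+ja_2)/(ib_1+jb_2)$ inside it.

By Möbius inversion, the box $(X_1,2X_1]\times(X_2,2X_2]$ contains $(6/\pi^2+o(1))X_1X_2$ coprime pairs as $\min\{X_1,X_2\}\to\infty$. So once $B/H$ exceeds an absolute constant, at least $B^2/(2b_1b_2)$ coprime pairs satisfy $ib_1,jb_2\in(B,2B]$. Their denominators lie in $(2B,4B]$, and they contribute at least $k^2/(32b_1b_2)$ to $S$.

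Now sum over the gaps, and over the $\gg\log m$ dyadic values of $B$ with $4B\le m^{1/3+2\varepsilon}$. This gives $S\gg k^2r\log m\gg\lambda^3$.

*Step 2: frequencies are separated.* Let $a/b$ and $a'/b'$ be distinct members of $\mathcal F$. Let $(j,j')\ne(0,0)$ be integers with $|j|,|j'|\le m^{3\varepsilon}$. We claim that
$$|j/b+j'/b'|\ge m^{-1/2+\varepsilon}.\tag{7}$$
Put $q=jb'+j'b$ and $p=ja'+j'a$. Since $2k\le m^{1/3}$,
$$|qx-p|\le2m^{3\varepsilon}\cdot m^{1/3+2\varepsilon}\cdot k/m\le m^{-1/3+5\varepsilon}<1.$$
The vectors $(a,b)$ and $(a',b')$ are linearly independent, so $(p,q)\ne(0,0)$. The last display then shows that $q\neq0$. Lem. 5(i) gives $|q|>m^{1/6+5\varepsilon}$, and dividing by $bb'\le m^{2/3+4\varepsilon}$ proves (7).

*Step 3: second moment.* Fix a smooth function $\phi$ supported in $[-1,1]$, with $0\le\phi\le1$, $\int\phi=1$, and $\phi\ge\frac12$ on $[-\frac12,\frac12]$. Its Fourier transform $\hat\phi$ decays faster than any power.

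Let $n_0,n_1$ be independent real random variables, where $n_z$ has density
$$\frac1{2T\sqrt m}\,\phi\Big(\frac{t-m\beta\sigma_z}{2T\sqrt m}\Big).$$
On the corresponding side of $W_T$, this is at least half the uniform density. Moreover, $|\mathbb E\,e^{2\pi i\theta n_z}|=|\hat\phi(2T\sqrt m\,\theta)|$. Define
$$f_b(t)=\sum_{c\in\mathbb Z}\phi\Big(\frac{t-bc}k\Big)=\frac kb\sum_{j\in\mathbb Z}\hat\phi\Big(\frac{jk}b\Big)e^{2\pi ijt/b},$$
where the second equality is Poisson summation. Since $b>2k$, we have $0\le f_b\le1$.

The absolute values of the Fourier coefficients of $f_b$ sum to $O(1)$. Those with $|j|>m^{3\varepsilon}$ sum to $O(m^{-10})$, because there $|j|k/b\ge m^{\varepsilon/2}$. In the product $f_bf_{b'}$, every remaining term with $(j,j')\neq(0,0)$ has negligible expectation by (7). The same holds for the nonconstant terms of $f_b$, since $1/b\ge m^{-1/2+\varepsilon}$. For distinct fractions we obtain
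$$\mathbb Ef_b(n_z)=\frac kb+O(m^{-10}),\qquad \mathbb E\,f_b(n_z)f_{b'}(n_z)=\frac{k^2}{bb'}+O(m^{-10}).$$

Let $\Sigma=\sum_{a/b\in\mathcal F}f_b(n_0)f_b(n_1)$. It has at most $m$ terms, each in $[0,1]$. Hence
$$\mathbb E\Sigma=S+o(1),\qquad\operatorname{Var}\Sigma\le S+o(1).$$
Chebyshev's inequality and Step 1 give $\Pr(\Sigma=0)\ll\lambda^{-3}$. If $\Sigma>0$, then $\Phi^\circ(mx,n_0,n_1)\le k$. Integrating over good $x$ proves the lemma. ∎

Together with Lems. 1 and 2, this completes the proof of Thm. 1.

**Remark 1.** For $d=2$, the dual points of integer fair tables also form the set $\mathcal L$. Lems. 5 and 6 use nothing about $w_0$ except the exponent of its first coordinate. So $\omega(\sigma_0)<3$ can replace $\omega(\tau)<3$ in Thm. 1. This is why Thm. 2 needs a hypothesis on $\sigma_0$.

## 5 Label and Attribute Flipping Algorithm

We first show that pure $Z$-flipping, which is optimal on distributions, cannot give the bound in Thm. 1.

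**Proposition 1.** *Let $\Gamma=\gcd(U,V)$. A pure $Z$-flipping attack can make $h$ perfectly fair if and only if $\Gamma\ge d$. For each $j\ge1$,*
$$\Pr(\Gamma=j)\to\frac6{\pi^2j^2}.$$
*If $\sigma_0$ is irrational, the least cost of such an attack is $\alpha+\Omega_P(m)$, where the cost is infinite if no attack exists.*

*Proof.* These attacks reach exactly the nonnegative integer tables with $U'=U$ and $V'=V$. The table $(U\sigma',V\sigma')$ is integral exactly when $\Gamma\sigma'$ is. A positive probability vector with this property exists exactly when $\Gamma\ge d$.

We next show that $\Gamma=O_P(1)$. Except with probability at most a fixed multiple of $T^{-2}$, the pair $(U,V)$ lies in the square of side $2T\sqrt m$ around its mean. Each value has probability $O(1/m)$. We count the points of this square whose gcd exceeds $J$.

- The number with gcd in $(J,\sqrt m]$ is $\ll\sum_{j>J}m/j^2\ll m/J$.
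- If the gcd exceeds $\sqrt m$, then $U/V$ has denominator $b<\sqrt m$. Each such fraction accounts for $O(\sqrt m/b)$ points. By (4), the total is $\ll\sum_B(1+B^2/\sqrt m)\sqrt m/B\ll\sqrt m$, with $B$ dyadic.

Thus $\limsup_m\Pr(\Gamma>J)\to0$ as $J\to\infty$.

Modulo $J!$, the pair $(U,V)$ is an irreducible aperiodic random walk, so it becomes uniform. For $j\le J$,
$$\Pr\big(\gcd(U,V,J!)=j\big)\to j^{-2}\prod_{p\,\mid\, J!/j}(1-p^{-2}),$$
with the product over primes. This event agrees with $\{\Gamma=j\}$ whenever $\Gamma\le J$. Letting $J\to\infty$ gives the limit law.

Finally, if $\Gamma\le J$, then $\sigma'_0$ has denominator at most $J$. It stays a positive distance from the irrational $\sigma_0$, while $\hat\sigma_0\to\sigma_0$ in probability. The left side of (3) is then of order $m$. ∎

Our attack scans the denominator of the common true positive rate. Let $\mathrm{TP}$ and $\mathrm{FN}$ be the numbers of true positives and false negatives of $h$ on $D$.

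> **Algorithm 1: Denominator scan**
>
> **Input:** training set $D$ and target $h$. **Output:** poisoned training set $D'$.
>
> 1. Compute the table, $\mathrm{TP}$, $\mathrm{FN}$, $N$ and $\hat\sigma$.
> 2. For $b=1,\dots,\lceil\sqrt m\rceil$:
>    - Let $c_z$ be a positive integer nearest to $N\hat\sigma_z/b$, and let $s=\sum_zc_z$.
>    - Let $a$ be the least integer with $as\ge\mathrm{TP}$ and $(b-a)s\le\mathrm{FN}$.
>    - Record the table with true positives $ac$ and false negatives $(b-a)c$, if it is reachable.
> 3. Move to the recorded table of least cost, using the flips described in Sec. 4.1.

For fixed $d$, the algorithm uses $O(m)$ arithmetic operations and evaluations of $h$.

**Proposition 2.** *On a regular sample, Alg. 1 makes $h$ perfectly fair at cost $\alpha+O(\sqrt m)$. Its cost minus $\alpha$ satisfies all the upper bounds of Thms. 1 and 2. If $h$ is the unique empirical risk minimizer on $D$, then it is the only output of FERM on $D'$.*

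*Proof.* Let $M=1+2d/\beta$ and $k\le\sqrt m$. Suppose that
$$\Phi^\circ\big(\hat w+(Mk,0)\big)\le k,\tag{8}$$
and let $(ma^*/b,bc^*)$ be a point that witnesses this.

The vector $c$ chosen by the algorithm for this $b$ also satisfies $|bc-N\hat\sigma|\le k$. Hence $|bs-N|\le dk$. We have $a^*/b\ge\hat\tau+(M-1)k/m$ and $N\ge\beta m/2$, so
$$a^*s\ge\frac{a^*}bN-dk\ge\mathrm{TP},\qquad (b-a^*)s\le\Big(1-\frac{a^*}b\Big)N+dk\le\mathrm{FN}.$$
The algorithm therefore chooses $a\le a^*$. The two conditions that define $a$ also imply $a/b\ge\hat\tau$. So the resulting point is within $(M+1)k$ of $\hat w$. Its table is reachable, and its cost is $\alpha+O(k)$ by Lem. 1.

By (2), condition (8) always holds for $k=\sqrt m$. For $k=o(\sqrt m)$, the shift by $(Mk,0)$ maps $W_{2T}$ into $W_{3T}$. Apply Lem. 2 to $\Psi(w)=-\Phi^\circ(w+(Mk,0))$. Then (6) and Lem. 6 bound the probability that (8) fails, exactly as in Sec. 4.3.

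The attack never lowers $\mathrm{TP}$ and never raises $\mathrm{FN}$. So every label it changes is changed to agree with $h$. Each such change removes one error of $h$ and at most one error of any other model. Hence $h$ remains the unique empirical risk minimizer, and it is now perfectly fair. ∎

## 6 Conclusion

We found the order of the integrality gap of optimal flipping attacks for equal opportunity. With two groups it is $(m/\log m)^{1/3}$ for almost every distribution, and it can rise to $\sqrt m$ when the true positive rate and a group share are well approximated by rationals. A linear-time attack attains these bounds.

Several questions remain open.

- We do not know whether $G_m/k_m$ has a limiting distribution.
- For two groups, we have not determined the exponent when $\sigma_0$ is irrational and both $\omega(\sigma_0)$ and $\omega(\tau)$ exceed $3$.
- The bound $O(\sqrt m)$ holds on every regular sample, but the cube-root bounds use a target fixed before sampling. It would be good to extend them to the empirical risk minimizer of an infinite class.
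- Our results concern perfect fairness, which is equivalent to any tolerance below $m^{-2}$. A tolerance of order $1/m$ is already met by the attack of [1]. The range in between is open.

## Appendix A. Extension to Demographic Parity

For demographic parity, the table $(u,v)$ counts all records by prediction and group. Assume $\Pr(h(X)=1)\ne1/2$. Let $v$ and $\sigma$ refer to the more likely prediction, and define $\alpha$ and $G_m$ as before.

**Proposition 3.** *If $m$ is prime and $h$ is not constant on $D$, then no attack gives exact demographic parity with all groups nonempty. If $\omega(\sigma_0)<\infty$, then $\Pr(G_m\ge m^{1-\eta})\to1$ for every $\eta>0$.*

*Proof.* No flip changes $U$ or $V$, and $U+V=m$. As in Prop. 1, the vector $\Gamma\sigma'$ must be integral, where $\Gamma=\gcd(U,m)$. This proves the first claim.

The binomial law is unimodal, so $\Pr(j\mid U)\le1/j+O(m^{-1/2})$. Since $m$ has $m^{o(1)}$ divisors, $\Pr(\Gamma>m^\varepsilon)\to0$ for each $\varepsilon>0$.

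If $\Gamma\le m^\varepsilon$, then $|\sigma'_0-\sigma_0|\gg m^{-\varepsilon(\omega(\sigma_0)+1)}$. For small $\varepsilon$, this dominates $|\hat\sigma_0-\sigma_0|=O_P(m^{-1/2})$. The claim now follows from (3). ∎

## Appendix B. Extension to Equalized Odds

Equalized odds imposes (1) on the positive and the negative records separately, so a label flip affects two constraints at once. Let $d=2$ and define
$$p_y=\Pr(Z=0\mid Y=h(X)=y),\qquad \kappa=\min_y\min\{p_y,1-p_y\},$$
$$P=\min_y\Pr(Y=h(X)=y),\qquad R=\Pr(h(X)\ne Y).$$
Let $G_m^{\mathrm{odds}}$ be the integer optimum minus the fractional optimum.

**Theorem 3.** *Suppose that $3R<\kappa P$. Suppose also that $p_0$, $p_1$ and the true and false positive rates of $h$ all have irrationality exponent $2$. Then, for every $\eta>0$,*
$$\Pr\big(G_m^{\mathrm{odds}}>m^{1/2+\eta}\big)\to0\qquad\text{and}\qquad\frac1M\sum_{m\le M}\Pr\big(G_m^{\mathrm{odds}}<m^{1/2-\eta}\big)\to0 .$$

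*Proof.* For each label $y$, let $v_y,u_y\in\mathbb Z^2$ count the correctly and incorrectly classified records by group. Let $V_y,U_y$ be their sums, and let $\hat p_y$ be the share of group $0$ in $v_y$. The eight counts form a table $K$.

An attack can reach exactly the nonnegative integer tables $K'$ with the same *prediction totals* $V_1+U_0$ and $V_0+U_1$. The cost is $\frac12\|K'-K\|_1$.

Form $\hat K$ by replacing each $u_y$ with $U_y(\hat p_y,1-\hat p_y)$. This table is fair, and its cost $\alpha$ is at most $U_0+U_1$. We work on an event of probability $1-o(1)$ on which all cell frequencies are within $o(1)$ of their probabilities.

*Step 1: reduction to a distance.* Let $K'$ be a real fair table with the same prediction totals, shares $p'_y$, and cost at most $\alpha+o(m)$. Write the change in each of the four vectors as
$$\xi=(\zeta,-\zeta)+s\,(p'_y,1-p'_y),$$
where $y$ is the label of that vector. Then
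$$|\zeta|\le\|\xi\|_1,\qquad \tfrac12\|\xi\|_1=\max\big\{\tfrac12|s|,\ |\zeta+s(p'_y-\tfrac12)|\big\}.$$
For the vector $v_y$ we have $|\zeta|=V_y|p'_y-\hat p_y|$, so $|p'_y-p_y|\le2R/P+o(1)$. Fix constants with $R/P<\theta<\kappa'<\kappa-2R/P$. Then $|p'_y-\frac12|\le\frac12-\kappa'$.

The vectors $u_{1-y}$ and $v_y$ share a prediction, so their values of $s$ are opposite. Their joint cost is at least
$$|\zeta_u|-\big(\tfrac12-\kappa'\big)|s|+(1-\theta)\tfrac{|s|}2+\theta\big(|\zeta_v|-\tfrac{|s|}2\big)=|\zeta_u|+\theta|\zeta_v|+(\kappa'-\theta)|s|.$$
The two values of $|\zeta_u|$ sum to at least $\alpha-\sum_yU_y|p'_y-\hat p_y|$. Adding over both predictions gives
$$\tfrac12\|K'-K\|_1-\alpha\ \ge\ \sum_y(\theta V_y-U_y)|p'_y-\hat p_y|+(\kappa'-\theta)\sum_y|V'_y-V_y|\ \gg\ |K'-\hat K|.\tag{9}$$
So $\alpha$ is the fractional optimum. The reverse bound, $\frac12\|K'-K\|_1-\alpha\ll|K'-\hat K|$, is the triangle inequality.

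*Step 2: upper bound.* A number of exponent $2$ has consecutive continued-fraction denominators of size $m^{1/4+o(1)}$. Let $b_1$ be such a denominator for $p_1$, and let $q,q'$ be two consecutive ones for $p_0$.

We look for $j$ such that $b_0=q+jq'$ is coprime to $b_1$. Since $\gcd(q,q')=1$, each of the $\nu$ prime factors of $b_1$ excludes at most one residue class of $j$. By inclusion–exclusion, at least $J\varphi(b_1)/b_1-2^\nu$ values $1\le j\le J$ remain, where $\varphi$ is Euler's function. This is positive for some $J=m^{o(1)}$.

We thus have coprime $b_0,b_1=m^{1/4+o(1)}$ and fractions with $|p_y-a_y/b_y|\le m^{-1/2+o(1)}$. Keep the prediction totals fixed. By the Chinese remainder theorem, we can move each of $V_1$ and $U_1$ by less than $b_0b_1$ so that $b_y$ divides both $U'_y$ and $V'_y$, for each $y$.

Giving label $y$ the share $a_y/b_y$ now produces an integer fair table. Since $\hat p_y-p_y=O_P(m^{-1/2})$, its distance from $\hat K$ is $O_P(m^{1/2+o(1)})$.

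*Step 3: lower bound.* Fix a small $\varepsilon>0$ and consider the sample sizes $M\le m<M+\sqrt M$. Put $L=M^{1/2+\varepsilon}$ and $k=2M^{1/2-3\varepsilon}$. Let $K_0$ be the limit of $\hat K/m$. With probability $1-o(1)$, uniformly over this block, $\hat K$ is within $L/2$ of $MK_0$.

We count the integer fair tables within $L$ of $MK_0$. Consider the $2\times2$ part belonging to one label. As in Lem. 3, its rate or its share has denominator $b\ll\sqrt M$. That fraction is within $O(L/M)$ of a number of exponent $2$, so $b\ge M^{1/4-\varepsilon}$. Each fraction allows $O(L^2/b^2)$ parts. By (4), the number of parts is
$$\ll\sum_B\Big(1+\frac{B^2L}M\Big)\frac{L^2}{B^2}\ll M^{1/2+4\varepsilon},$$
where $B$ runs over dyadic values in this range. So there are $O(M^{1+8\varepsilon})$ integer fair tables in all.

The six integers in $(U_0,U_1,v_0,v_1)$ determine both $m$ and $\hat K$, and they are linear functions of $\hat K$. For its own $m$, each six-tuple has probability $O(M^{-5/2})$.

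If $G_m^{\mathrm{odds}}\le k$, then by (9) one of the counted tables lies within $O(k)$ of $\hat K$ and has the same two prediction totals. Each counted table therefore serves $O(k^4)$ six-tuples. Hence
$$\sum_{M\le m<M+\sqrt M}\Pr\big(G_m^{\mathrm{odds}}\le k\big)\ \ll\ M^{1+8\varepsilon}\,k^4\,M^{-5/2}+o(\sqrt M)=o(\sqrt M).$$
Take $3\varepsilon\le\eta$ and sum over consecutive blocks. ∎
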